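\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bd}{\mathbf d}
\newcommand{\bv}{\mathbf v}
\newcommand{\bff}{\mathbf f}
\newcommand{\eps}{\boldsymbol\epsilon}
\newcommand{\E}{\mathcal E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\posm}{p_{\rm osm}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title{Tissue-scale limits of a cell-by-cell poroelasticity model\\ with constant shear modulus}
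\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cell-by-cell poroelasticity model describes brain tissue as poroelastic cells, separated from a poroelastic extracellular space by permeable membranes. We determine which tissue-scale laws are weak limits of this model when the geometry and the hydraulic constants are arbitrary. We assume fixed elastic constants with a common shear modulus, positive storage, a sealed outer boundary and a uniform osmotic pressure. No periodicity or stationarity is assumed. In three dimensions the limits are exactly the network models, in which fluid is transported by a symmetric Markov process on a hidden state space. For a single time step, in two or three dimensions, they are exactly the laws whose fluid transfer matrices are completely positive. Hence reciprocity, passivity, conservation and the maximum principle characterize the transfer among four regions but not among five, and deciding whether a linear bound holds for all limits is co-NP-hard. Planar tissues fail to reproduce some network models as soon as two step sizes are prescribed. Our realizations use unbounded hydraulic constants, for instance fixed materials observed on a slow time scale. When all constants are fixed, we characterize the homogeneous local limits, whose relaxation spectrum can be arbitrary.
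\end{abstract}

\section{Introduction}

Electron microscopy now resolves the individual cells of brain tissue, and this makes it possible to ask how their geometry determines the mechanics of the tissue. For this purpose Causemann and Kuchta \cite{CK} study a poroelastic model in which every cell and every membrane is represented, and they construct solvers that are robust in the material parameters. Their largest simulation needs $1.2\cdot10^8$ unknowns for a cube of side $20\,\mu$m. At the scale of the organ one therefore uses effective equations, such as those of Biot or of multiple-network poroelasticity \cite{LPMR}. A simulation shows what one geometry does. Here we ask which effective equations can be produced by any geometry at all.

\subsection{Governing equations}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polyhedron. The cells are finitely many Lipschitz polyhedra with disjoint closures contained in $\Omega$. We write $\Omega_i$ for their union, $\chi$ for its indicator function, $\Omega_e=\Omega\setminus\overline{\Omega_i}$ for the extracellular space and $\Gamma=\partial\Omega_i$ for the membranes. The displacement $\bd$ and the fluid pressure $p$ satisfy
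\begin{equation}\label{eq:biot}
\begin{aligned}
-\dv[2\mu\eps(\bd)+(\lambda\dv\bd-\alpha p)\mathbf I]&=\bff&&\text{in }\Omega_i\cup\Omega_e,\\
\partial_t(c_0p+\alpha\dv\bd)-\dv(\kappa\nabla p)&=g&&\text{in }\Omega_i\cup\Omega_e,\\
-\kappa\nabla p\cdot\mathbf n&=L_p(\jump p+\posm)&&\text{on }\Gamma.
\end{aligned}
\end{equation}
Here $\jump p=p_i-p_e$, and $\mathbf n$ points out of the cells. Displacement, traction and normal flux are continuous across $\Gamma$. No fluid crosses $\partial\Omega$. The solid is clamped on a nonempty relatively open set $\Gamma_d\subset\partial\Omega$ and is traction free on the rest, which may be empty. The osmotic pressure $\posm$ is constant in space.

The \emph{elastic constants} $\lambda_k,\alpha_k,c_{0,k}>0$, $k\in\{i,e\}$, and $\mu>0$ are fixed throughout. As in the analysis of \cite{CK}, both phases have the same shear modulus $\mu$. A \emph{tissue} is a choice of cells together with \emph{hydraulic constants} $\kappa_i,\kappa_e,L_p>0$. Our goal is to describe all weak limits of the solution operator of \eqref{eq:biot} along sequences of tissues.

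Particular limits are well understood. Periodic media with flow barriers lead to double porosity models \cite{ADH,Ainouz}, and fine structures with degenerate conductivity can produce several continua, memory and nonlocality \cite{MK}. Recent work includes periodic homogenization of transport in cortical tissue \cite{BJRW}, locally periodic plant tissue mechanics \cite{Ptashnyk} and multicontinuum poroelasticity \cite{Zhang}. Descriptions of \emph{all} limits are much rarer. For elastic mixtures with a common shear modulus, the effective law depends only on the volume fractions \cite{Hill,FT}. The closest predecessor of our work is due to Camar-Eddine and Seppecher \cite{CS1}, who showed that the Mosco closure of three-dimensional diffusion energies consists of Dirichlet forms; they later treated elasticity \cite{CS2}. In the plane, equicoercive diffusion energies have only local limits \cite{BC}. Mosco convergence, however, means strong convergence of the pressure. It excludes the situation typical of tissue, where neighboring compartments carry different pressures. To our knowledge, the weak closure of a poroelastic model with membranes has not been determined before.

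In this paper we prove the following, under the assumptions above.
\begin{itemize}
\item For $d=3$, the limits are exactly the \emph{network models} of Definition~\ref{def:net} (Theorem~\ref{th:3d}).
\item For one time step and $d\in\{2,3\}$, a law is a limit if and only if it is \emph{completely positive} (Theorem~\ref{th:cp}). This identifies all geometry-independent bounds on fluid transfer, and some of them do not follow from the usual physical principles (Corollary~\ref{cor:regions}).
\item For $d=2$, some network models cannot be approximated at two step sizes simultaneously (Theorem~\ref{th:2d}).
\end{itemize}
The constructions behind the first two statements let the hydraulic constants tend to infinity. Multiplying these constants by a common factor only changes the unit of time, so the materials may be kept fixed if the tissue is observed on a slow time scale. If the unit of time is fixed as well, our conditions remain necessary, and we obtain a full characterization for homogeneous local laws (Theorem~\ref{th:local}).

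Section~\ref{sec:form} isolates the influence of the geometry in one scalar operator. Section~\ref{sec:compact} establishes compactness and the form of the limits, and Section~\ref{sec:real} constructs the approximating tissues. Section~\ref{sec:cp} treats a single time step and Section~\ref{sec:planar} the planar obstruction.

\section{Reduced pressure formulation of the cell-by-cell model}\label{sec:form}

Let $\mathbf V=\mathbf H^1_{0,\Gamma_d}(\Omega)$ and $Q=H^1(\Omega_i)\times H^1(\Omega_e)$, and set
\[
\E(p,q)=(\kappa\nabla p,\nabla q)+(L_p\jump p,\jump q)_\Gamma,\qquad \E(p)=\E(p,p).
\]
A backward Euler step of size $\tau>0$, with known terms absorbed into $g$, reads: find $(\bd,p)\in\mathbf V\times Q$ such that
\begin{equation}\label{eq:step}
\begin{aligned}
2\mu(\eps(\bd),\eps(\bv))+(\lambda\dv\bd-\alpha p,\dv\bv)&=\bff(\bv)&&\forall\bv\in\mathbf V,\\
(c_0p+\alpha\dv\bd,q)+\tau\E(p+\posm\chi,q)&=(g,q)&&\forall q\in Q.
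\end{aligned}
\end{equation}
The Laplace transform of \eqref{eq:biot} at $1/\tau$ has the same form. Thus the family of problems \eqref{eq:step}, $\tau>0$, is the transfer function of the evolution, and it is this family that we study.

Define
\[
\beta=\frac1{\lambda+2\mu},\qquad m=c_0+\alpha^2\beta,\qquad p_H=\alpha p-(\lambda+2\mu)\dv\bd .
\]
The \emph{reduced pressure} $p_H$ is the total pressure of \cite{CK} minus $2\mu\dv\bd$. It is harmonic wherever there is no body force, also across membranes. This is the mechanism behind the results of \cite{Hill,FT}. We have
\begin{equation}\label{eq:local}
\dv\bd=\alpha\beta p-\beta p_H,\qquad c_0p+\alpha\dv\bd=mp-\alpha\beta p_H .
\end{equation}
Let $\Lc$ be the self-adjoint operator of the form $\E$ in $L^2(\Omega,m\,dx)$. Truncating a function increases neither its gradient nor its jumps, so $\E$ is a Dirichlet form. Hence $e^{-t\Lc}$ and
\[
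G_\tau=(I+\tau\Lc)^{-1}
\]
preserve positivity \cite[Ch.~I]{MR}. They also preserve constants.

To keep track of the two phases in a limit, we work on $Y=\Omega\times\{i,e\}$. A function on $Y$ is a pair $\psi=(\psi_i,\psi_e)$. Examples are $\alpha,\beta,m$, the indicator $\one_i=(1,0)$, and functions on $\Omega$, which we repeat on both sheets. Given a measurable volume fraction $\theta:\Omega\to[0,1]$, put $\theta_i=\theta$, $\theta_e=1-\theta$ and
\[
\av\psi=\theta_i\psi_i+\theta_e\psi_e,\qquad \int_Y\psi\,d\rho_\theta=\int_\Omega\av{m\psi}\,dx .
\]
For $\theta=\chi$ we identify $\psi$ with $\chi\psi_i+(1-\chi)\psi_e$, so that $L^2(\rho_\chi)=L^2(\Omega,m\,dx)$.

\begin{definition}[Law]\label{def:law}
A \emph{law} is a pair $(\theta,G)$, where $G$ is a bounded operator on $L^2(\rho_\theta)$ such that
\begin{itemize}
\item $G=G^*$ (reciprocity) and $0\le G\le I$ (passivity);
\item $G1=1$ (conservation), and $G\psi\ge0$ whenever $\psi\ge0$ (maximum principle).
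\end{itemize}
Its \emph{transfer form} is $\gamma(\phi,\psi)=\int\phi\,G\psi\,d\rho_\theta$. Its \emph{solution} for the load $(\bff,g,\posm)\in\mathbf V'\times L^2(Y)\times\R$ is the triple $(\bd,p_H,p)\in\mathbf V\times L^2(\Omega)\times L^2(\rho_\theta)$ with
\begin{subequations}\label{eq:eff}
\begin{align}
2\mu(\eps(\bd),\eps(\bv))-(2\mu\dv\bd+p_H,\dv\bv)&=\bff(\bv)\qquad\forall\bv\in\mathbf V,\label{eq:eff1}\\
\dv\bd&=\av{\alpha\beta p}-\av\beta p_H,\label{eq:eff2}\\
p+\posm\one_i&=G\bigl((g+\alpha\beta p_H)/m+\posm\one_i\bigr).\label{eq:eff3}
\end{align}
\end{subequations}
\end{definition}

By \eqref{eq:local}, problem \eqref{eq:step} is equivalent to \eqref{eq:eff} for the law $(\chi,G_\tau)$. The maximum principle concerns $G$ alone, not the coupled system.

\begin{lemma}[Uniform stability]\label{lem:stable}
Problem \eqref{eq:eff} has a unique solution. It is bounded in terms of the load by a constant that does not depend on the law.
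\end{lemma}

\begin{proof}
Define $S$ on $L^2(\Omega)$ by $(Sq,q')=(\av\beta q,q')-\gamma(\alpha\beta q/m,\alpha\beta q'/m)$. Since $0\le G\le I$ and $\beta-\alpha^2\beta^2/m=\beta c_0/m$,
\[
0<\min_k\frac{\beta_kc_{0,k}}{m_k}\le S\le\max_k\beta_k<\frac1{2\mu}.
\]
Inserting \eqref{eq:eff3} into \eqref{eq:eff2} gives $\dv\bd=e_0-Sp_H$, where $e_0$ depends boundedly on $(g,\posm)$. Then \eqref{eq:eff1} becomes
\[
2\mu(\eps(\bd),\eps(\bv))+((S^{-1}-2\mu)\dv\bd,\dv\bv)=\bff(\bv)+(S^{-1}e_0,\dv\bv).
\]
As $S^{-1}\ge2\mu$, the claim follows from Korn's inequality and the Lax--Milgram lemma.
\end{proof}

\begin{example}[A first guess]\label{ex:guess}
For $G=I$ no fluid moves, and $S=\av{(\lambda+\alpha^2/c_0+2\mu)^{-1}}$. This is Hill's formula for the undrained moduli, in which the geometry enters only through $\theta$. All further influence of the geometry is contained in $G$. Since the geometry is unrestricted, one might guess that every law is a limit of tissues. Corollary~\ref{cor:regions} shows that this is false.
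\end{example}

\section{Geometry independent compactness of the cell-by-cell model}\label{sec:compact}

We first identify the convergence of laws that corresponds to weak convergence of solutions. We then show that every limit of tissues is governed by a Markov process.

\subsection{Convergence of laws and of solutions}

We say that $(\theta_n,G_n)$ \emph{converges} to $(\theta,G)$ if $\gamma_n(\phi,\psi)\to\gamma(\phi,\psi)$ for all $\phi,\psi\in L^\infty(Y)$. Taking $\psi=1$ shows that then $\theta_n\to\theta$ weakly-$*$. Weak operator topologies are used in a similar way in \cite{Waurick}. With Lebesgue measure on both sheets of $Y$, every law satisfies
\begin{equation}\label{eq:bounds}
|\gamma(\phi,\psi)|\le C\|\phi\|_{L^2}\|\psi\|_{L^2},\qquad |\gamma(\phi,\psi)|\le C\|\phi\|_{L^\infty}\|\psi\|_{L^1},
\end{equation}
where $C=\max_km_k$. The second bound is due to the maximum principle.

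By the first bound, convergence need only be tested on a countable dense subset of $L^2(Y)$, and it then holds on all of $L^2(Y)$. Moreover, every sequence of laws has a convergent subsequence. Indeed, symmetry and the properties
\[
0\le\gamma(\psi,\psi)\le\int\psi^2d\rho_\theta,\qquad\gamma(1,\psi)=\int\psi\,d\rho_\theta,\qquad\gamma(\phi,\psi)\ge0\quad(\phi,\psi\ge0)
\]
characterize transfer forms and pass to the limit.

\begin{theorem}[Convergence of solutions]\label{th:conv}
Let $(\theta_n,G_n)$ and $(\theta,G)$ be laws with $\theta_n\to\theta$ weakly-$*$. The laws converge to $(\theta,G)$ if and only if, for every load,
\[
\bd^n\rightharpoonup\bd\ \text{ in }\mathbf V,\qquad p_H^n\rightharpoonup p_H\ \text{ and }\ \theta_{n,k}\,p^n_k\rightharpoonup\theta_kp_k\ \text{ in }L^2(\Omega),\quad k\in\{i,e\}.
\]
\end{theorem}

\begin{proof}
Suppose that the laws converge. By Lemma~\ref{lem:stable} it suffices to show that every weak subsequential limit solves \eqref{eq:eff}. Equation \eqref{eq:eff1} passes to the limit directly. For $\zeta\in C_c^\infty(\Omega)$, integration by parts gives $(\eps(\bd^n),\nabla^2\zeta)=(\dv\bd^n,\Delta\zeta)$. Testing \eqref{eq:eff1} with $\nabla\zeta$ therefore yields $-(p_H^n,\Delta\zeta)=\bff(\nabla\zeta)$. Hence $p_H^n-p_H$ is harmonic. It tends to zero weakly, and so pointwise by the mean value property. Being bounded in $L^2(\Omega)$, it tends to zero in $L^1(\Omega)$.

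It follows that $\av\beta_np_H^n\rightharpoonup\av\beta p_H$. By \eqref{eq:bounds}, also
\[
\gamma_n(\phi,\alpha\beta p_H^n/m)\to\gamma(\phi,\alpha\beta p_H/m)\qquad\forall\phi\in L^\infty(Y).
\]
Testing \eqref{eq:eff3} with $\phi$ shows that $\theta_{n,k}p^n_k\rightharpoonup\theta_kp_k$, where $p$ is given by \eqref{eq:eff3} for the limit law. Now \eqref{eq:eff2} passes to the limit as well.

For the converse, by compactness and the first part, it suffices to show that two laws $(\theta,G)$, $(\theta,G')$ with the same solutions are equal. Given $\psi\in L^\infty(Y)$, choose a constant $p_H$ such that $\av{\alpha\beta G\psi}-\av\beta p_H$ has mean zero, and choose $\bd\in\mathbf H_0^1(\Omega)$ with this divergence. Define $\bff$ by \eqref{eq:eff1}, and let $g=m\psi-\alpha\beta p_H$ and $\posm=0$. Then $(\bd,p_H,G\psi)$ is the solution for $G$. If it is also the solution for $G'$, then \eqref{eq:eff3} gives $G'\psi=G\psi$.
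\end{proof}

\subsection{Network models}

\begin{definition}[Network model]\label{def:net}
A \emph{network model} is a family of laws $(\theta,G_\tau)_{\tau>0}$ of the form
\begin{equation}\label{eq:net}
G_\tau=J^*(I+\tau A)^{-1}J .
\end{equation}
Here $(X,\nu)$ is a finite measure space, $A\ge0$ is the operator of a symmetric Dirichlet form on $L^2(\nu)$ with $A1=0$, and $J:L^2(\rho_\theta)\to L^2(\nu)$ is a positivity preserving contraction with $J1=1$ and $J^*1=1$.
\end{definition}

The points of $X$ are hidden fluid compartments. The operator $J$ distributes a source among them, $A$ exchanges fluid between them, and $J^*$ averages their pressures over each location and phase.

For tissues and network models the spectral theorem gives $\|G_\tau-G_{\tau'}\|\le|\log(\tau/\tau')|$. Convergence for rational $\tau$ therefore implies convergence for all $\tau$. We call a family $(\theta,G_\tau)_{\tau>0}$ a \emph{limit of tissues} if the laws of one sequence of tissues converge to it for every $\tau$.

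\begin{theorem}[Form of the limits]\label{th:form}
Let $d\in\{2,3\}$. Every sequence of tissues has a subsequence whose laws converge for all $\tau>0$. Every limit of tissues is a network model.
\end{theorem}

\begin{proof}
The subsequence is obtained by a diagonal argument. Suppose now that $(\chi_n,G^n_\tau)$ converges to $(\theta,G_\tau)$ for all $\tau$. By Gelfand's theorem, the algebra of bounded sequences $u=(u_n)$ in $L^\infty(\Omega)$ is isomorphic, with its order, to $C(X)$ for a compact space $X$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The positive functional $u\mapsto\lim_{\mathcal U}\int u_n\,d\rho_{\chi_n}$ defines a Radon measure $\nu$ on $X$, and $C(X)$ is dense in $L^2(\nu)$.

The maps $R_\tau u=(G_\tau^nu_n)$ extend to self-adjoint contractions of $L^2(\nu)$. They preserve positivity and constants, are nonincreasing in $\tau$ as quadratic forms, and satisfy
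\[
\tau R_\tau-\tau'R_{\tau'}=(\tau-\tau')R_\tau R_{\tau'},
\]
because all of this holds for each $n$. By monotonicity, $P=\lim_{\tau\to0}R_\tau$ exists strongly. Letting $\tau'\to0$ gives $R_\tau=R_\tau P$, and then $P=P^2$. So $P$ is a positivity preserving orthogonal projection with $P1=1$.

If $Pu=u$, then $|u|\le P|u|$. Both sides have the same integral, so $P|u|=|u|$. The range of $P$ is thus a closed sublattice containing the constants, that is, the $L^2$ space of a sub-$\sigma$-algebra. We restrict $\nu$ to it. On this space $R_\tau$ is a strongly continuous symmetric Markov resolvent. Hence $R_\tau=(I+\tau A)^{-1}$ for the operator $A$ of a Dirichlet form \cite[Ch.~I]{MR}, and $A1=0$.

Finally, $\iota\psi=(\chi_n\psi_i+(1-\chi_n)\psi_e)_n$ extends to an isometry of $L^2(\rho_\theta)$ that preserves positivity, constants and integrals. With $J=P\iota$ we obtain $J^*(I+\tau A)^{-1}J=\iota^*R_\tau\iota=G_\tau$.
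\end{proof}

\begin{example}[Multiple-network poroelasticity]\label{ex:mpet}
Let both phases have the same elastic constants and let $\posm=0$. Take volume fractions $\varphi_1,\dots,\varphi_N$ on $\Omega$, bounded away from zero and with sum one. Assign a phase $k(j)$ to each, and let $\theta=\sum_{k(j)=i}\varphi_j$. Put $X=\Omega\times\{1,\dots,N\}$ with measure $m\varphi_j\,dx$, and $(J\psi)_j=\psi_{k(j)}$. For uniformly elliptic tensors $K_j$ and bounded $\xi_{jl}=\xi_{lj}\ge0$, consider the form
\[
\sum_j\int_\Omega K_j\nabla z_j\cdot\nabla z_j+\sum_{j<l}\int_\Omega\xi_{jl}(z_j-z_l)^2 .
\]
With $\bar z=\sum_j\varphi_jz_j$, system \eqref{eq:eff} consists of Biot's momentum equation with pressure $\bar z$ and
\[
\varphi_j\bigl(c_0z_j+\alpha\dv\bd+\alpha^2\beta(z_j-\bar z)\bigr)-\tau\dv(K_j\nabla z_j)+\tau\sum_l\xi_{jl}(z_j-z_l)=\varphi_jg_{k(j)} .
\]
These are the multiple-network equations of \cite{LPMR} with a cross-storage term of the kind discussed in \cite{BW}.
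\end{example}

\section{Realization of network models by cell geometries}\label{sec:real}

In this section we prove the converse of Theorem~\ref{th:form} for $d=3$. We reduce to finitely many compartments, build these as interlaced regions joined by channels, and insulate them with densely packed small cells. The use of thin channels to imitate a graph goes back at least to \cite{CdV}; see also \cite{CS1}.

For a law, put $M(\psi)=\int\psi^2d\rho_\theta-\gamma(\psi,\psi)$. For a tissue,
\begin{equation}\label{eq:M}
M(\psi)=\min_{u\in Q}\Bigl\{\int_\Omega m(u-\psi)^2\,dx+\tau\E(u)\Bigr\}.
\end{equation}
By polarization and a diagonal argument, it suffices to approximate $\int\psi^2d\rho_\theta$ and $M(\psi)$ for finitely many bounded $\psi$ and finitely many $\tau$ at a time.

\subsection{Reduction to finitely many compartments}

A \emph{compartment model} is a network model with $X=\{1,\dots,N\}$. It is described by the functions $\varphi_j=J^*\one_{\{j\}}\ge0$ on $Y$ and by conductances $c_{jl}\ge0$. We have $\sum_j\varphi_j=1$, and we may assume $\nu(\{j\})=\int\varphi_j\,d\rho_\theta>0$. Any such data define a compartment model, for which
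\begin{equation}\label{eq:Mc}
M(\psi)=\min_{z\in\R^N}\Bigl\{\sum_j\int\varphi_j(z_j-\psi)^2d\rho_\theta+\tau\sum_{j<l}c_{jl}(z_j-z_l)^2\Bigr\}.
\end{equation}
We call the pairs with $c_{jl}>0$ its \emph{links}.

\begin{lemma}\label{lem:finite}
Every network model is a limit of compartment models with the same $\theta$.
\end{lemma}

\begin{proof}
Let $R_s=(I+sA)^{-1}$ and $A_s=(I-R_s)/s$. By the spectral theorem, $(I+\tau A_s)^{-1}\to(I+\tau A)^{-1}$ strongly as $s\to0$. Fix $s$, and let $\Pi$ be the conditional expectation for a finite partition $X_1,\dots,X_N$ of $X$. On functions $\sum_jz_j\one_{X_j}$ the form of $A_s$ equals $\sum_{j<l}c_{jl}(z_j-z_l)^2$, where $c_{jl}=s^{-1}\int\one_{X_j}R_s\one_{X_l}\,d\nu\ge0$. Thus $J^*\Pi(I+\tau\Pi A_s\Pi)^{-1}\Pi J$ is a compartment model. Along the net of finite partitions, $\Pi\to I$ strongly. Since $A_s$ is bounded, these operators converge strongly to $J^*(I+\tau A_s)^{-1}J$.
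\end{proof}

\subsection{Compartments, channels and insulation}

A \emph{partial tissue} is a Lipschitz open set $U\Subset\Omega$, together with hydraulic constants and cells whose closures lie in $U$. We define $M_U$ as in \eqref{eq:M}, with all integrals and function spaces restricted to $U$. By truncation, the minimizer is bounded by $\|\psi\|_\infty$.

\begin{lemma}[Compartments and channels]\label{lem:channels}
Let a compartment model be given. If $d=2$, assume that its links form a forest. Fix $\eta>0$ and finitely many $\tau>0$ and $\psi\in L^\infty(Y)$. Whenever $\min(\kappa_i,\kappa_e,L_p)$ is large enough, there is a partial tissue $U$ with these constants, whose cells are congruent cubes, such that
\[
|\Omega\setminus U|+\Bigl|\int_Um\psi^2dx-\int\psi^2d\rho_\theta\Bigr|+|M_U(\psi)-M(\psi)|<\eta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: compartments.} The $2N$ functions $\theta_k\varphi_{j,k}$ on $\Omega$ are nonnegative and have sum one. Label the cubes of a fine grid that lie in $\Omega$ by pairs $(j,k)$, so that the indicator of each label is weakly-$*$ close to $\theta_k\varphi_{j,k}$. For this, average the functions over a coarser grid and distribute the labels proportionally. Shrink all cubes slightly about their centers, and place a slightly smaller concentric cell in each cube with $k=i$.

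For each link $\{j,l\}$, relabel a separate pair of face neighbors as $(j,e)$ and $(l,e)$. Mark the segment, of length $\ell$, that joins the centers of their opposing faces. Then join the cubes with first label $j$ into a tree by polygonal arcs in $\Omega$, for each $j$, avoiding all other cubes, arcs and marked segments.

For $d=3$ such arcs exist by general position. For $d=2$ we add them one at a time. Since the links form a forest, each new arc joins two different components of the set drawn so far. This set therefore remains a disjoint union of compact contractible polygonal sets. Its complement in $\Omega$ is connected, so the next arc can be drawn.

Thickening the arcs gives connected Lipschitz domains $U_1,\dots,U_N$ with disjoint closures. By refining the grid, and making the shrinkage and the thickness small, we make $|\Omega\setminus\bigcup_jU_j|$ arbitrarily small and $\int_{U_j}m\psi^q\,dx$ arbitrarily close to $\int\varphi_j\psi^q\,d\rho_\theta$ for $q=0,1,2$. Hence
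\[
M_0(\psi)=\min_{z\in\R^N}\Bigl\{\sum_j\int_{U_j}m(z_j-\psi)^2dx+\tau\sum_{j<l}c_{jl}(z_j-z_l)^2\Bigr\}
\]
is arbitrarily close to \eqref{eq:Mc}. From now on the $U_j$ are fixed.

\emph{Step 2: channels.} Around each marked segment, add a straight extracellular channel with cross section of measure $a_{jl}=c_{jl}\ell/\kappa_e$. Let $U$ be the union of the $U_j$, the channels and their mouths. It is a Lipschitz set for large $\kappa_e$. We show that $M_U(\psi)\to M_0(\psi)$ as $\min(\kappa_i,\kappa_e,L_p)\to\infty$.

For the upper bound, take $u=z_j$ on $U_j$ and $u$ affine along the channels. A channel contributes $\kappa_ea_{jl}(z_j-z_l)^2/\ell=c_{jl}(z_j-z_l)^2$ to $\E(u)$, and its volume tends to zero.

For the lower bound, let $u$ be the minimizer and $z_j$ its mean on $U_j$. The energy of $u$ is bounded, so its gradient and its jumps tend to zero in $L^2$. The broken Poincar\'e inequality on the fixed connected set $U_j$ gives $\|u-z_j\|_{L^2(U_j)}\to0$. Let $B\subset U_j$ be the cube to which a channel is attached. It contains no cell, so $\|\nabla u\|_{L^2(B)}\le C\kappa_e^{-1/2}$. By H\"older's inequality and the trace embedding $H^1(B)\to L^4(\partial B)$, the means of $u$ over $B$ and over the mouth differ by at most
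\[
Ca_{jl}^{-1/4}\kappa_e^{-1/2}=O(\kappa_e^{-1/4}).
\]
So the mean over the mouth is $z_j+o(1)$. By the Cauchy--Schwarz inequality, the channel contributes at least $c_{jl}$ times the squared difference of its two mouth means. This is $c_{jl}(z_j-z_l)^2+o(1)$, and $M_U(\psi)\ge M_0(\psi)-o(1)$ follows.
\end{proof}

A partial tissue has an impermeable boundary, which the model does not provide. It can be imitated with membranes of any given permeability.

\begin{lemma}[Insulation]\label{lem:insulate}
Let $U$ be a partial tissue. For each closed cube of a grid of size $\delta$ that lies in $\Omega\setminus\overline U$, add a concentric cell of side $\delta-\delta^2$. The resulting tissue, with the same hydraulic constants, satisfies
\[
M_U(\psi)\le M(\psi)\le M_U(\psi)+4\max_km_k\,\|\psi\|_\infty^2\,|\Omega\setminus U|+o(1)\qquad(\delta\to0).
\]
\end{lemma}

\begin{proof}
The first inequality follows by restriction to $U$. For the second, let $u$ be the minimizer of $M_U$. Approximate its extracellular part in $H^1$ by the restriction of a Lipschitz function $\tilde u$ on $\R^d$ with $|\tilde u|\le\|\psi\|_\infty$. In \eqref{eq:M} take $u$ in the old cells, $\tilde u$ in the extracellular space, and in each new cell the value of $\tilde u$ at its center.

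The extracellular space outside $U$ has volume $O(\delta)$. The new membranes have total area $O(\delta^{-1})$ and carry jumps of size $O(\delta)$. For fixed $\tilde u$, the energy outside $U$ is therefore $O(\delta)$. The mass term outside $U$ is bounded as stated. Let $\delta\to0$, and then let $\tilde u$ tend to the extracellular part of $u$.
\end{proof}

\subsection{The closure in three dimensions}

\begin{theorem}[Closure for all step sizes]\label{th:3d}
Let $d=3$. For a family of laws $(\theta,G_\tau)_{\tau>0}$ the following are equivalent.
\begin{enumerate}
\item[(a)] It is a limit of tissues.
\item[(b)] It is a network model.
\item[(c)] For every sequence of hydraulic constants with $\min(\kappa_i,\kappa_e,L_p)\to\infty$, it is a limit of tissues with these constants, each having cubic cells of at most two sizes and a connected extracellular space.
\end{enumerate}
For $d=2$, statement {\rm(c)} holds for every compartment model whose links form a forest.
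\end{theorem}

\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Theorem~\ref{th:form}. Assume (b), and fix a tolerance and finitely many $\psi$ and $\tau$. Apply Lemmas~\ref{lem:finite}, \ref{lem:channels} and~\ref{lem:insulate} in this order. For all sufficiently large hydraulic constants, they give a tissue that reproduces $\int\psi^2d\rho_\theta$ and $M(\psi)$ within the tolerance. Its cells are cubes with disjoint closures, so $\Omega_e$ is connected. A diagonal argument gives (c). For $d=2$ only the last two lemmas are needed.
\end{proof}

In particular, for $d=3$ the equations of Example~\ref{ex:mpet} are limits of \eqref{eq:biot}, for any number of networks and any admissible $K_j$ and $\xi_{jl}$.

\subsection{Local limits with fixed hydraulic constants}

For laws without long-range transport, shrinking the geometry can replace the growth of the hydraulic constants. Let $\theta\in(0,1)$ be constant and write $\bar\psi=\av{m\psi}/\av m$. A law that acts by the same $2\times2$ matrix at every point of $\Omega$ has the form
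\begin{equation}\label{eq:loc}
G_\tau\psi=\bar\psi+F(\tau)(\psi-\bar\psi),\qquad 0\le F(\tau)\le1 .
\end{equation}

\begin{theorem}[Homogeneous local limits]\label{th:local}
Let $d\in\{2,3\}$ and fix $\kappa_i,\kappa_e,L_p>0$. The family \eqref{eq:loc} is a limit of tissues with these constants if and only if
\[
F(\tau)=\int_{[0,\infty]}\frac{\sigma(ds)}{1+\tau s}\quad\text{for a probability measure $\sigma$ on $[0,\infty]$.}
\]
\end{theorem}

\begin{proof}
Take $\psi$ constant on each sheet, with $\bar\psi=0$ and $\int\psi^2d\rho_\theta=1$. If tissues converge to \eqref{eq:loc}, then $F(\tau)=\lim\int(1+\tau s)^{-1}\sigma_n(ds)$, where $\sigma_n$ is the spectral measure of $\Lc_n$ at $\psi$. Its mass tends to one, and any weak limit on the compact space $[0,\infty]$ serves as $\sigma$.

Conversely, by approximation we may assume that $\sigma=\sum_jt_j\delta_{s_j}$ is a finite sum with $s_j<\infty$. On the unit cube consider the compartments $t_j\one_i$ and $t_j(1-\one_i)$. Link the two with the same $j$ by the conductance $t_js_jr_ir_e/(r_i+r_e)$, where $r_k=m_k\theta_k$. The links form a forest, and pair $j$ relaxes at the rate $s_j$. So for $\psi$ constant on each sheet, \eqref{eq:Mc} equals $(1-F(\tau))\av{m(\psi-\bar\psi)^2}$.

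For small $h$, apply Lemma~\ref{lem:channels} on the unit cube to these $\psi$, with the constants $(\kappa_i/h^2,\kappa_e/h^2,L_p/h)$. Place a copy of the resulting partial tissue, scaled by $h$, in every cube of the $h$-grid that lies in $\Omega$, and call the union $U$. With the original constants, the minimization defining $M_U$ splits over the copies, and each part is $h^d$ times the problem on the unit cube.

Let $\psi$ be uniformly continuous. Freezing it in each grid cube shows that, up to an error $O(\eta)+o(1)$, the quantities $\int_Um\psi^2dx$ and $M_U(\psi)$ equal $\int\psi^2d\rho_\theta$ and $(1-F(\tau))\int(\psi-\bar\psi)^2d\rho_\theta$. These are the values for \eqref{eq:loc}. Lemma~\ref{lem:insulate} completes the construction, and uniformly continuous $\psi$ suffice by \eqref{eq:bounds}.
\end{proof}

\begin{example}[Osmotic swelling]
Let both phases have the same elastic constants, and let $\bff=0$, $g=0$. For \eqref{eq:loc} the solution is $\bd=0$, $p_H=0$ and $p=-\posm(1-F(\tau))(\one_i-\theta)$. By \eqref{eq:local} and Laplace inversion, the mean dilation of the cells after an osmotic step at $t=0$ is, in the limit model,
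\[
-\alpha\beta(1-\theta)\,\posm\int_{[0,\infty]}(1-e^{-st})\,\sigma(ds).
\]
Thus with all material constants fixed, geometry alone can produce any completely monotone approach to equilibrium, including power laws and stretched exponentials.
\end{example}

\section{The closure for a single time step}\label{sec:cp}

Theorem~\ref{th:3d} describes the limits by means of hidden variables. For one value of $\tau$, which is the static problem solved in \cite{CK}, there is a test that involves the law alone.

\subsection{Completely positive matrices}

A matrix is \emph{completely positive} if it is a finite sum of matrices $xx^T$ with $x\ge0$ entrywise. We use the following classical facts.

\begin{theorem}[\cite{BS,MM,MS}]\label{th:classical}
The completely positive $K\times K$ matrices form a closed convex cone. For $K\le4$ it consists of all symmetric positive semidefinite matrices with nonnegative entries. If $W$ is the adjacency matrix of a graph with clique number $\omega$, then $x^TWx\le(1-1/\omega)(\sum_ax_a)^2$ for all $x\ge0$.
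\end{theorem}

Given a law and a measurable partition $Y_1,\dots,Y_K$ of $Y$, its \emph{transfer matrix} is $T_{ab}=\gamma(\one_{Y_a},\one_{Y_b})$. Its row sums are $r_a=\rho_\theta(Y_a)$. By \eqref{eq:local} and \eqref{eq:eff3}, $T_{ab}$ is the amount of fluid found in $Y_b$ when the amount $r_a$ is injected into $Y_a$, with $p_H$ and $\posm$ set to zero in the flow equation. We call the law \emph{completely positive} if all its transfer matrices are.

\subsection{Characterization and optimal bounds}

\begin{theorem}[Closure for one step size]\label{th:cp}
Let $d\in\{2,3\}$ and fix $\tau>0$. A law $(\theta,G)$ is the limit of the laws $(\chi_n,G_\tau^n)$ of a sequence of tissues if and only if it is completely positive. The tissues can then be chosen as in Theorem~\ref{th:3d}{\rm(c)}.
\end{theorem}

\begin{proof}
For a tissue, $G_\tau=\int_0^\infty e^{-t}e^{-t\tau\Lc}\,dt$. Hence
\[
T_{ab}=\int_0^\infty\!\!\int_\Omega e^{-t}\,\bigl(e^{-t\tau\Lc/2}\one_{Y_a}\bigr)\bigl(e^{-t\tau\Lc/2}\one_{Y_b}\bigr)\,m\,dx\,dt .
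\]
Both factors are nonnegative, so $T$ is an integral of matrices $xx^T$ with $x\ge0$. Since the cone is closed and convex, $T$ and all limits of such matrices are completely positive.

Conversely, fix a partition, and assume $r_a>0$ by merging null sets with another part. Write $T=\sum_jx^j(x^j)^T$ with $x^j\ge0$ and $t_j=\sum_ax^j_a>0$. Define
\[
\varphi_j=\sum_a\frac{t_jx_a^j}{r_a}\,\one_{Y_a}.
\]
Since $\sum_jt_jx^j_a=\sum_bT_{ab}=r_a$, these functions have sum one. Also $\int\varphi_j\one_{Y_a}d\rho_\theta=t_jx_a^j$ and $\int\varphi_j\,d\rho_\theta=t_j^2$. The compartment model with these $\varphi_j$ and no links has the transfer form
\[
(\phi,\psi)\mapsto\sum_j\frac{\int\varphi_j\phi\,d\rho_\theta\int\varphi_j\psi\,d\rho_\theta}{\int\varphi_j\,d\rho_\theta},
\]
so its transfer matrix is $T$. Any finitely many bounded functions are uniformly close to simple functions on a common partition. Hence $(\theta,G)$ is a limit of compartment models without links. Theorem~\ref{th:3d} realizes these in both dimensions.
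\end{proof}

Fix $\theta$ and a partition with masses $r_a>0$. We call a matrix \emph{attainable} if it is the transfer matrix of a limit as in Theorem~\ref{th:cp}.

\begin{corollary}[Transfer between $K$ regions]\label{cor:regions}
The attainable matrices are exactly the completely positive matrices with row sums $r_a$. Moreover:
\begin{enumerate}
\item[(i)] For $K\le4$, the transfer matrix of every law is attainable.
\item[(ii)] For $K=5$, with indices modulo $5$, every attainable matrix satisfies
\begin{equation}\label{eq:pent}
\sum_a(T_{a,a+1}+T_{a,a-1})\le\frac12\sum_ar_a .
\end{equation}
For equal masses, the constant $1/2$ is attained, while there is a law that reaches $1-1/\sqrt5>0.55$.
\item[(iii)] Given $K$, rational mass ratios and a rational symmetric matrix $Z$, it is co-NP-hard to decide whether $\sum_{a,b}Z_{ab}T_{ab}\le0$ for all attainable $T$.
\end{enumerate}
\end{corollary}

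\begin{proof}
The first statement was shown in the proof of Theorem~\ref{th:cp}, and (i) follows from Theorem~\ref{th:classical}.

(ii) The pentagon has clique number $2$. Applying Theorem~\ref{th:classical} to each $x^j$ and summing gives \eqref{eq:pent}. Let all masses equal $r$. The circulant matrix with first row $r(\frac12,\frac14,0,0,\frac14)$ is $\frac r4\sum_a(e_a+e_{a+1})(e_a+e_{a+1})^T$ and gives equality. Now let $T$ be circulant with first row $r(1-2t,t,0,0,t)$, where $2t=1-1/\sqrt5$. Its smallest eigenvalue is $r(1-2t+2t\cos\frac{4\pi}5)=0$. Hence $G\psi=r^{-2}\sum_{a,b}T_{ab}\one_{Y_a}\int_{Y_b}\psi\,d\rho_\theta$ defines a law with transfer matrix $T$.

(iii) We reduce from the clique problem. Let a graph on $N$ vertices with adjacency matrix $W$ and an integer $1\le t<N$ be given. Take $K=N+1$ regions with masses $(1,\dots,1,2N^3)$ in suitable units. Put $Z_{ab}=W_{ab}-1+1/t$ for $a,b\le N$, and $Z_{ab}=0$ otherwise. If there is no clique of size $t+1$, the inequality holds by Theorem~\ref{th:classical}. If there is one, take two unlinked compartments: the union of its regions, and the complement. The first has $T_{ab}=1/(t+1)$ on the clique and contributes $t-(1-1/t)(t+1)=1/t$. The second has $T_{ab}\le1/(2N^3)$ for $a,b\le N$ and contributes at least $-1/(2N)$. So the inequality fails.
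\end{proof}

\begin{remark}
Part (ii) refutes the guess of Example~\ref{ex:guess}. The matrix facts behind (ii) and (iii) are classical in copositive optimization, where \eqref{eq:pent} expresses the copositivity of the Horn matrix \cite{BS,dKP}. What Theorem~\ref{th:cp} adds is that this cone is the exact range of the cell-by-cell model. In particular, \eqref{eq:pent} holds for every individual tissue, all hydraulic constants and all $\tau$.
\end{remark}

\section{Two-dimensional tissues}\label{sec:planar}

Theorem~\ref{th:cp} does not distinguish between two and three dimensions. We now show that two step sizes do. Throughout this section $d=2$.

\subsection{A transport inequality for planar tissues}

We use the following result of Rao \cite{Rao}, which rests on \cite{KPR}. Its use for bounding the speed of reversible random walks is taken from \cite{DLP}.

\begin{theorem}[\cite{KPR,Rao}]\label{th:rao}
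There is an absolute constant $C_0$ with the following property. For every finite planar graph with nonnegative edge lengths and every $R>0$, there is a map $\Phi$ from its vertices to a Euclidean space that is $1$-Lipschitz for the path distance and satisfies $|\Phi(x)-\Phi(y)|\ge R/C_0$ whenever $x$ and $y$ have distance at least $R$.
\end{theorem}

For a tissue, let $Du$ equal $\sqrt\kappa\,\nabla u$ on $\Omega$ and $\sqrt{L_p}\jump u$ on $\Gamma$. Then $\E(u)=\int|Du|^2$, where the integral is over the disjoint union of $\Omega$ and $\Gamma$. Since $G_\tau$ preserves positivity and constants, its transfer form is given by a symmetric measure $\gamma_\tau$ on $\Omega\times\Omega$ with both marginals $m\,dx$. We have
\begin{equation}\label{eq:var}
\iint|u(x)-u(y)|^2d\gamma_\tau=2\int_\Omega m\,u\,(I-G_\tau)u\,dx\le2\tau\E(u).
\end{equation}

\begin{lemma}\label{lem:planar}
For every planar tissue, all $w_1,\dots,w_N\in Q$ and all $R,\tau>0$,
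\[
\gamma_\tau\bigl\{(x,y):\max_c|w_c(x)-w_c(y)|>R\bigr\}\le\frac{128\,C_0^2\,\tau}{R^2}\int\max_c|Dw_c|^2 .
\]
\end{lemma}

\begin{proof}
The polygon $\Omega$ has a triangulation without obtuse angles that conforms to $\Gamma$ \cite{Bishop}. Uniform refinement preserves the angles. By density and Fatou's lemma, we may assume that the $w_c$ are piecewise affine on such a refinement, and continuous in each phase.

Cut the edge graph along $\Gamma$ by doubling the membrane vertices and edges, and join the two copies of each membrane vertex by a new edge. This graph is planar, because $\Gamma$ consists of disjoint simple closed polygons. Give each edge $xy$ the length $\max_c|w_c(x)-w_c(y)|$. Let $\Phi$ be given by Theorem~\ref{th:rao} at the scale $R/2$, and extend it piecewise affinely.

On a triangle $\triangle$, let $\vartheta_e$ be the angle opposite to the edge $e=xy$. Then $\cot\vartheta_e\ge0$, and
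\[
\int_\triangle|\nabla\Phi|^2=\sum_e\tfrac12\cot\vartheta_e\,|\Phi(x)-\Phi(y)|^2\le\max_c|\nabla w_c|^2\sum_e\tfrac12\cot\vartheta_e\,|e|^2=2|\triangle|\max_c|\nabla w_c|^2 .
\]
On a membrane edge, $|\jump\Phi|\le\max_c\sup|\jump{w_c}|$, and the squared supremum of an affine function is at most four times its mean square. Hence $\E(\Phi)\le4\int\max_c|Dw_c|^2$.

We may refine before choosing $\Phi$, so that the $w_c$, and therefore $\Phi$, oscillate arbitrarily little on each triangle. The path distance dominates the difference of every $w_c$. So $\max_c|w_c(x)-w_c(y)|>R$ implies $|\Phi(x)-\Phi(y)|\ge R/(4C_0)$. The claim follows from Chebyshev's inequality and \eqref{eq:var}, applied to the components of $\Phi$.
\end{proof}

\subsection{The obstruction}

\begin{theorem}[Planar tissues are not universal]\label{th:2d}
Let $d=2$. For every $\theta$ there is a compartment model with this volume fraction such that no sequence of tissues, with any hydraulic constants, converges to it at two different step sizes.
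\end{theorem}

\begin{proof}
Let $R$ be a large integer, to be fixed at the end. Take a connected $3$-regular graph with girth greater than $18R$ \cite{ES}. Let $N$ be its number of vertices and $\Lambda$ its Laplacian matrix. Divide $\Omega$ into sets $\Omega_1,\dots,\Omega_N$ such that each $\Omega_a\times\{i,e\}$ has mass $r=\rho_\theta(Y)/N$. Let $\varphi_a=\one_{\Omega_a}$, and give each edge of the graph the conductance $r$, so that $A=\Lambda$. For $z\in\R^N$ write $\hat z=\sum_az_a\one_{\Omega_a}$. Suppose that tissues converge to this model at $\tau_1\ne\tau_2$. We omit the sequence index.

\emph{Step 1: strong convergence.} Let $\Lambda z=s_0z$ with $r|z|^2=1$. Any weak limit $\sigma$ on $[0,\infty]$ of the spectral measures of $\Lc$ at $\hat z$ is a probability measure with
\[
\int\frac{\sigma(ds)}{1+\tau_js}=\frac1{1+\tau_js_0},\qquad j=1,2 .
\]
The second integrand is a strictly convex or strictly concave function of the first. Equality in Jensen's inequality forces $\sigma=\delta_{s_0}$. By linearity, $G_\tau\hat z\to((I+\tau\Lambda)^{-1}z)^\wedge$ in $L^2(\Omega)$ for all $z$ and all $\tau$.

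Set $u_z=G_1((I+\Lambda)z)^\wedge$ and $u_a=u_{e_a}$. Then $u_z\to\hat z$ and $\Lc u_z\to(\Lambda z)^\wedge$ in $L^2(\Omega)$, and $\sum_au_a=1$. In particular $\E(u_z)\to r\,z^T\Lambda z$. For any sequence $v\in Q$ with $v\to\hat z$ in $L^2(\Omega)$, expanding the square gives
\begin{equation}\label{eq:rec}
\E(v-u_z)=\E(v)-r\,z^T\Lambda z+o(1).
\end{equation}

\emph{Step 2: separation of gradients.} Let $a\ne b$ be nonadjacent and $w=u_a-u_b$. Then $\E(w)\to6r$, $w^+\to\hat e_a$ and $w^-\to\hat e_b$. Almost everywhere one of $\nabla w^\pm$ vanishes, and $\jump{w^+}\jump{w^-}\le0$. Therefore
\[
\E(w)=\E(w^+)+\E(w^-)+2\int|Dw^+||Dw^-| .
\]
Applying \eqref{eq:rec} to $w^+$ and to $w^-$, we find
\[
\E(w^+-u_a)+\E(w^--u_b)+2\int|Dw^+||Dw^-|=\E(w)-6r+o(1)\to0 .
\]
It follows that
\begin{equation}\label{eq:sep}
\int|Du_a||Du_b|\to0 .
\end{equation}

\emph{Step 3: distance functions.} For each vertex $c$, let $w_c=\sum_b\dist(b,c)\,u_b$, with the graph distance. At a given point of $\Omega$ or $\Gamma$, let $a$ maximize $|Du_a|$. Since $\sum_bDu_b=0$,
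\[
|Dw_c|=\Bigl|\sum_b\bigl(\dist(b,c)-\dist(a,c)\bigr)Du_b\Bigr|\le3|Du_a|+N\sum_{b:\,\dist(a,b)\ge2}\bigl(|Du_a||Du_b|\bigr)^{1/2}.
\]
By \eqref{eq:sep}, the last sum tends to zero in $L^2$. Hence
\[
\limsup\int\max_c|Dw_c|^2\le9\lim\sum_a\E(u_a)=27\rho_\theta(Y).
\]

\emph{Step 4: contradiction.} On $\Omega_a$ the function $w_c$ tends to $\dist(a,c)$ in $L^2$. So, outside a set of vanishing $\gamma_\tau$-measure, $\max_c|w_c(x)-w_c(y)|>R$ on all $\Omega_a\times\Omega_b$ with $\dist(a,b)>R$. Step~1 and Lemma~\ref{lem:planar} with $\tau=R$ yield
\begin{equation}\label{eq:contra}
\frac1N\sum_{\dist(a,b)>R}\bigl((I+R\Lambda)^{-1}\bigr)_{ab}\le\frac{128\cdot27\,C_0^2}{R}.
\end{equation}
The left side is the probability that simple random walk from a uniform vertex ends at distance greater than $R$, when it makes an independent number $n$ of steps with $\mathbb P(n\ge j)=(3R/(1+3R))^j$. As $R\to\infty$, $\mathbb P(6R\le n\le9R)\to e^{-2}-e^{-3}$. By the girth condition, the distance during the first $9R$ steps evolves as on the $3$-regular tree. It therefore dominates a sum of independent signs with mean $1/3$. For $6R\le n\le9R$ it exceeds $R$ with probability tending to one. The left side of \eqref{eq:contra} thus stays bounded away from zero, and \eqref{eq:contra} fails for a sufficiently large absolute $R$.
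\end{proof}

\section{Conclusion}

For a common shear modulus, positive storage, a sealed boundary and uniform osmotic pressure, we have determined the weak closure of the cell-by-cell poroelasticity model over all geometries and hydraulic constants. In three dimensions it consists of the network models. For one time step it consists of the completely positive laws, in both two and three dimensions. A proposed tissue law can therefore satisfy all four principles of Definition~\ref{def:law} and still have no cellular origin. Planar simulations, in turn, cannot reproduce every time course that a network model allows.

Several questions remain open. With the hydraulic constants and the unit of time fixed, we have characterized only the homogeneous local limits. We have not determined the planar closure for several step sizes, and unequal shear moduli are not covered. Finally, our constructions use unbounded membrane area. A bound on this area can be measured in tissue reconstructions, and it would be useful to know how far it reduces the set of limits.

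\end{document}
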